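# CLASSIFICATION OF VECTORIAL NORMS IN FINITE DIMENSIONAL WEAK CONJUGATE DUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this work, the dependence of weak conjugate duality on the vectorial norm is determined for perturbations in $\mathbb R^n$ and objectives in $\mathbb R^p$, ordered by a closed, convex, pointed cone with nonempty interior. It is proved that two vectorial norms give the same weak biconjugate maps, or the same stable problems, if and only if their values at each point generate the same face of the cone. The main tool is a finite set of test vectors, of size depending only on $n$ and $p$, on which domination by a given vectorial norm can be checked. Furthermore, for orthants, Lorentz cones, positive semidefinite cones and their products, every vectorial norm is shown to give the same duality as one of the form $\sum_{j=1}^m|a_j(x)|k_j$, with $m\le np$, linear functionals $a_j$ and vectors $k_j$ in the cone. The same is proved for arbitrary ordering cones when $n\le2$ or $p\le4$. Finally, an example with $n=3$ and $p=5$ shows that these dimension bounds are sharp.

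**Key words:** vectorial norm, weak conjugate duality, weak subdifferential, face of a cone, nonconvex vector optimization

**Mathematics Subject Classification:** 90C46, 90C29, 49N15, 46A40, 52A21

## 1 Introduction

Weak conjugate duality treats nonconvex problems by subtracting a multiple of a norm from the linear functionals of classical conjugacy. For scalar problems it was developed by Azimov and Gasimov [1, 2]. Recently, García-Castaño and Melguizo-Padial [5] showed that the norm term alone produces the scalar weak biconjugate of every function having a conic minorant, and Peng, Kasimbeyli, Flores-Bazán and Yao [9] described the dual solutions for constrained scalar problems. In finite dimensions all norms are equivalent. So, in the scalar theory, neither the dual value nor stability depends on the chosen norm.

Tanino [13] built a conjugate duality for vector optimization on the supremum of a set. Küçük, Atasever Güvenç and Küçük [8] joined the two approaches by replacing the norm with a vectorial norm, that is, a norm with values in the ordering cone. Their duality theorems hold for every vectorial norm, whereas their finite dimensional criteria and examples use $(\|x\|,\dots,\|x\|)$. However, vectorial norms on $\mathbb R^n$ need not be equivalent. Thus [8] defines a whole family of dualities, and it is natural to ask which of them coincide and what they look like.

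Vectorial norms go back to Kantorovich. Those with values in $\mathbb R^p_+$, and inequalities between them, were studied by Deutsch [4]. Such a norm is a list of $p$ unrelated seminorms, so it can be compared and simplified componentwise. For a nonpolyhedral cone, infinitely many seminorms have to be compared with one constant. For a nonsimplicial cone, the seminorms satisfy linear relations and cannot be replaced one at a time. To our knowledge, these cases have not been classified before.

In this article, the perturbation space has finite dimension $n$ and the objective space has finite dimension $p$. The dualities of two vectorial norms are proved to coincide exactly when the norms generate the same face of the cone at every point. Moreover, each vectorial norm generates only finitely many faces. Then it is asked whether each duality comes from a vectorial norm of $\ell_1$-type, $\sum_j|a_j(x)|k_j$. The answer is affirmative in all dimensions for a class of cones containing the Lorentz and positive semidefinite cones. It is affirmative for all cones if and only if $n\le2$ or $p\le4$.

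The plan is the following. Section 2 recalls the notions used. In Section 3 test vectors are constructed, and in Section 4 they are applied to the comparison of dual problems. Section 5 gives a normal form valid for every ordering cone. Section 6 contains the reduction to $\ell_1$-type and the example.

## 2 Mathematical Preliminaries

In this section, we fix the notation and recall the results that are needed from [8, 13].

Throughout, $X$ is a Euclidean space of dimension $n$ with norm $\|\cdot\|$, and $Y$ is a real vector space of dimension $p$. The cone $C\subset Y$ is closed, convex and pointed, $e\in\operatorname{int}C$ is fixed, and $C^*$ is the dual cone. We write $y\le y'$ if $y'-y\in C$, and $y<y'$ if $y'-y\in\operatorname{int}C$. We put $\overline Y=Y\cup\{\pm\infty\}$, with $-\infty<y<+\infty$ for $y\in Y$.

**Definition 2.1** ([13]). For $Z\subset\overline Y$, let $A(Z)$, respectively $B(Z)$, be the set of $y\in\overline Y$ with $z<y$, respectively $y<z$, for some $z\in Z$. Put
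$$\operatorname{Sup}Z=\{y\notin B(Z)\mid B(y)\subset B(Z)\},\qquad \operatorname{Inf}Z=\{y\notin A(Z)\mid A(y)\subset A(Z)\}.$$

**Proposition 2.2** ([13]). *We have $B(\operatorname{Sup}Z)=B(Z)$ and $A(\operatorname{Inf}Z)=A(Z)$. The space $\overline Y$ is the disjoint union of $\operatorname{Inf}Z$, $A(\operatorname{Inf}Z)$ and $B(\operatorname{Inf}Z)$.*

Note that $B(Z)$, and hence $\operatorname{Sup}Z$, is determined by $B(Z)\cap Y$.

**Definition 2.3** (see [7]). A map $N:X\to C$ is a *vectorial seminorm* if $N(tx)=|t|N(x)$ and $N(x+x')\le N(x)+N(x')$ for all $t\in\mathbb R$ and $x,x'\in X$. It is a *vectorial norm* if the subspace $\ker N=\{x\mid N(x)=0\}$ is trivial. It is *of $\ell_1$-type* if $N(x)=\sum_{j=1}^m|a_j(x)|k_j$ with $a_j\in X^*$ and $k_j\in C$.

A map $N:X\to Y$ is a vectorial seminorm if and only if $\lambda N:=\lambda\circ N$ is a seminorm for every $\lambda\in C^*$. In particular, vectorial seminorms are Lipschitz.

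Let $N$ be a vectorial norm and $F:X\rightrightarrows\overline Y$. The weak conjugate map of [8] is
$$F^w_N(x_0,U,c)=\operatorname{Sup}\bigcup_{x\in X}[-cN(x-x_0)+cN(x_0)+Ux-F(x)],$$
where $(U,c)\in L(X,Y)\times\mathbb R_+$. By [8, Proposition 3.2], the weak biconjugate map is
$$F^{ww}_N(\bar x)=\operatorname{Sup}\bigcup_{(U,c)}\operatorname{Inf}\bigcup_{x\in X}[F(x)-U(x-\bar x)+cN(x-\bar x)].\tag{2.1}$$
For $\bar y\in F(\bar x)$, the weak subdifferential $\partial^w_NF(\bar x,\bar y)$ consists of the pairs $(U,c)$ such that
$$\bar y+U(x-\bar x)-cN(x-\bar x)\notin A(F(x))\quad\text{for all }x\in X.\tag{2.2}$$

A problem $(VOP)$ is given by a decision space $S$ and a perturbation function $\varphi:S\times X\to Y\cup\{+\infty\}$. Its value map is $\phi(x)=\operatorname{Inf}\{\varphi(s,x)\mid s\in S\}$, and $\operatorname{Inf}(VOP)=\phi(0)$. The value of the weak conjugate dual problem is
$$\operatorname{Sup}(D^w_N)=\operatorname{Sup}\bigcup_{(U,c)}\operatorname{Inf}\{\varphi(s,x)-Ux+cN(x)\mid s\in S,\ x\in X\}.$$
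The problem is *$N$-stable* if $\partial^w_N\phi(0,y)\neq\emptyset$ for all $y\in\phi(0)$.

**Proposition 2.4** ([8, Theorems 5.5 and 5.7]). *We have $\operatorname{Sup}(D^w_N)=\phi^{ww}_N(0)$. If the problem is $N$-stable, then $\operatorname{Sup}(D^w_N)=\operatorname{Inf}(VOP)$.*

A *face* of $C$ is a convex cone $G$ with $0\in G\subset C$ such that $0\le y\le y'\in G$ implies $y\in G$. Every face satisfies $G=C\cap\operatorname{span}G$ and is therefore closed. A vector generating a one dimensional face is called *extreme*. Every element of $C$ is a finite sum of extreme vectors [11, Theorem 18.5].

**Definition 2.5.** For a vectorial seminorm $N$, the face generated by $N(x)$ is denoted by
$$\Phi_N(x)=\{y\in C\mid y\le tN(x)\text{ for some }t>0\}.$$
We write $M\preceq N$ if there is $t>0$ with $M(x)\le tN(x)$ for all $x$. If $M\preceq N\preceq M$, then $M$ and $N$ are called *equivalent*.

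## 3 Test Vectors for Vectorial Norms

In this section, we show that one finite set of vectors controls all the seminorms $\lambda N$, $\lambda\in C^*$, however degenerate they become.

The proof of Theorem 3.1 uses Carathéodory's theorem as in Tchakaloff's cubature formula [14]. High powers of linear forms were used by Barvinok [3] to approximate a single convex body.

**Theorem 3.1.** *Let $N$ be a vectorial norm, let $r\ge0$ be an integer, and put*
$$\kappa=\frac{n+2r}{1+2r},\qquad m=(n+1)\binom{n+2r}{n-1}\binom{n+p+2r-1}{p-1}.$$
*There are unit vectors $u_1,\dots,u_m\in X$ such that, for every $\lambda\in C^*$ and every seminorm $q$ on $X$,*
$$q(u_j)\le\lambda N(u_j)\ \text{ for all }j\quad\Longrightarrow\quad q\le\kappa\,\lambda N.$$

*Proof.* The case $n=1$ is trivial, so let $n\ge2$. It suffices to treat $\lambda\in\operatorname{int}C^*$, since $\lambda$ may be replaced by $\lambda+\varepsilon\lambda_0$ with $\lambda_0\in\operatorname{int}C^*$ and $\varepsilon\downarrow0$.

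Write $h_\lambda=\lambda N$, and let $\mathbb S$ be the unit sphere. Assume first that $N$ is $C^\infty$ on $X\setminus\{0\}$, and that the Hessian $D^2h_\lambda(u)$ is positive definite on $u^\perp$ for all $u\in\mathbb S$ and $\lambda\in\operatorname{int}C^*$. Then $h_\lambda$ is the support function of a convex body $K_\lambda$ of class $C^2_+$. The map $\nabla h_\lambda:\mathbb S\to\operatorname{bd}K_\lambda$ is the inverse of the Gauss map, and its Jacobian is $\rho_\lambda(u)=\det(D^2h_\lambda(u)|_{u^\perp})>0$ [12, Section 2.5]. Define
$$P_u(\lambda,x)=\rho_\lambda(u)\langle\nabla h_\lambda(u),x\rangle^{2r+1}u,\qquad Q_u(\lambda,x)=\rho_\lambda(u)\langle\nabla h_\lambda(u),x\rangle^{2r}h_\lambda(u).$$
For $x\ne0$ put $J=\int_{K_\lambda}\langle y,x\rangle^{2r}dy>0$. If $\nu$ is the outer unit normal, the divergence theorem gives
$$\begin{aligned}
\int_{\mathbb S}P_u(\lambda,x)\,du&=\int_{\operatorname{bd}K_\lambda}\langle y,x\rangle^{2r+1}\nu=(1+2r)Jx,\\
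\int_{\mathbb S}Q_u(\lambda,x)\,du&=\int_{\operatorname{bd}K_\lambda}\langle y,x\rangle^{2r}\langle y,\nu\rangle=(n+2r)J.
\end{aligned}\tag{3.1}$$

Since $h_\lambda$ is linear in $\lambda$, the $n+1$ coordinates of $(P_u,Q_u)$ are polynomials in $(\lambda,x)$. They are homogeneous of degree $n+2r$ in $\lambda$, and of degree $2r+1$ or $2r$ in $x$. So $u\mapsto(P_u,Q_u)$ is a continuous map from $\mathbb S$ into a space of dimension at most $m$. Its integral lies in the convex cone generated by its range. By Carathéodory's theorem, this integral equals $\sum_{j=1}^mt_j(P_{u_j},Q_{u_j})$, where $t_j\ge0$ and $u_j\in\mathbb S$ do not depend on $(\lambda,x)$.

Suppose that $q(u_j)\le h_\lambda(u_j)$ for all $j$. From (3.1) and $|\langle\nabla h_\lambda(u),x\rangle|\le h_\lambda(x)$ we get
$$(1+2r)J\,q(x)\le\sum_jt_j\,q\big(P_{u_j}(\lambda,x)\big)\le h_\lambda(x)\sum_jt_jQ_{u_j}(\lambda,x)=(n+2r)J\,h_\lambda(x).$$
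This is the assertion.

For general $N$, let $\Gamma$ be an $n\times n$ matrix with independent standard Gaussian entries, and put
$$N_\delta(x)=\mathbb E\,N(x+\delta\Gamma x)+\delta\|x\|e,\qquad\delta>0.$$
This is a vectorial norm. It is smooth away from $0$, because $x+\delta\Gamma x$ is Gaussian with mean $x$ and covariance $\delta^2\|x\|^2I$. The last term ensures the Hessian condition. Moreover, $N_\delta\to N$ uniformly on $\mathbb S$ as $\delta\downarrow0$.

Let $u_j^\delta$ be the vectors obtained for $N_\delta$, and choose a sequence $\delta\downarrow0$ along which $u_j^\delta\to u_j$ for all $j$. Let $\lambda\in\operatorname{int}C^*$ and $q(u_j)\le\lambda N(u_j)$ for all $j$. As $\lambda N(u_j)>0$, we have $q(u_j^\delta)\le(1+o(1))\lambda N_\delta(u_j^\delta)$. Hence $q\le(1+o(1))\kappa\,\lambda N_\delta$, and we pass to the limit. $\square$

We call $u_1,\dots,u_m$, for $r=0$ say, *test vectors* of $N$. Corollary 3.2 shows that pointwise domination is automatically uniform.

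**Corollary 3.2.** *Let $N$ be a vectorial norm and $M$ a vectorial seminorm. If $M(u_j)\in\Phi_N(u_j)$ for the test vectors of $N$, then $M\preceq N$.*

*Proof.* There is $t>0$ with $M(u_j)\le tN(u_j)$ for all $j$. Apply Theorem 3.1 to $q=t^{-1}\lambda M$ for each $\lambda\in C^*$. $\square$

**Corollary 3.3.** *For a vectorial norm $N$, the map $\Phi_N$ takes only finitely many values.*

*Proof.* We use induction on $n$, the case $n=1$ being clear. Replace $C$ by the face generated by $N(X)$, and $Y$ by its span. If $\Phi_N(x)\neq C$, then $\lambda N(x)=0$ for some $\lambda\in C^*\setminus\{0\}$, and $\lambda N\not\equiv0$. Let $L\ne X$ be the span of the test vectors at which $\lambda N$ vanishes. Theorem 3.1, applied to a small multiple of $\operatorname{dist}(\cdot,L)$, gives $x\in L$. Only finitely many subspaces $L$ can occur, and the induction hypothesis applies to each of them. $\square$

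The next example shows that Corollary 3.2 needs $\dim Y<\infty$.

**Example 3.4.** Let $X=\mathbb R^2$, and let $Y=\ell_\infty$ have its usual order. Put
$$N(x)=\big(|x_1-x_2/j|+|x_2|/j^2\big)_{j\ge1},\qquad M(x)=\big(|x_2|/j\big)_{j\ge1}.$$
If $x_1\neq0$, then $N(x)$ is an interior point of the cone. If $x_1=0$, then $M(x)\le N(x)$. So $M(x)\in\Phi_N(x)$ for all $x$. But $M_j(x)=jN_j(x)$ at $x=(1/j,1)$, so $M\not\preceq N$.

## 4 Comparison of Weak Conjugate Dual Problems

In this section, we determine when the duality of one vectorial norm is at least as strong as that of another. First, we describe the points below a weak biconjugate.

**Lemma 4.1.** *A point $y\in Y$ belongs to $B(F_N^{ww}(\bar x))$ if and only if (2.2) holds for some $(U,c)$ and some $\bar y\in Y$ with $y<\bar y$.*

*Proof.* Let $Z_{U,c}$ be the inner union in (2.1). By Proposition 2.2, $B(F_N^{ww}(\bar x))=\bigcup_{(U,c)}B(\operatorname{Inf}Z_{U,c})$. Relation (2.2) means $\bar y\notin A(Z_{U,c})$, that is, $\bar y\in\operatorname{Inf}Z_{U,c}\cup B(\operatorname{Inf}Z_{U,c})$. Such a point $\bar y\in Y$ with $y<\bar y$ exists exactly when $y\in B(\operatorname{Inf}Z_{U,c})$. $\square$

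**Theorem 4.2** (Comparison Theorem). *For vectorial norms $M,N:X\to C$ the following are equivalent:*

i) *$\partial^w_MF(\bar x,\bar y)\ne\emptyset$ implies $\partial^w_NF(\bar x,\bar y)\ne\emptyset$, for all $F$, $\bar x$ and $\bar y\in F(\bar x)$.*

ii) *$B(F^{ww}_M(\bar x))\subset B(F^{ww}_N(\bar x))$ for all $F$ and $\bar x$.*

iii) *Every $M$-stable problem is $N$-stable.*

iv) *For every problem, $\operatorname{Sup}(D^w_M)=\operatorname{Inf}(VOP)$ implies $\operatorname{Sup}(D^w_N)=\operatorname{Inf}(VOP)$.*

v) *$M\preceq N$.*

vi) *$\Phi_M(x)\subset\Phi_N(x)$ for all $x\in X$.*

vii) *$M(u_j)\in\Phi_N(u_j)$ for the test vectors of $N$.*

*If these conditions fail, there is an $M$-stable problem with a Lipschitz perturbation function such that $\operatorname{Inf}(VOP)=-\operatorname{bd}C$ and $\operatorname{Sup}(D^w_N)=\{-\infty\}$.*

*Proof.* Clearly v) implies vi), and vi) implies vii). By Corollary 3.2, vii) implies v).

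Assume $M\le tN$. Since $A(F(x))+C\subset A(F(x))$, relation (2.2) for $M$ and $(U,c)$ implies (2.2) for $N$ and $(U,tc)$. This gives i) and iii), and it gives ii) by Lemma 4.1. Taking $x=\bar x=0$ in (2.2), we also obtain the second inclusion in
$$B(\phi^{ww}_M(0))\subset B(\phi^{ww}_N(0))\subset B(\phi(0)).$$
If $\phi^{ww}_M(0)=\phi(0)$, the three sets are equal. Then the suprema $\phi_M^{ww}(0)$ and $\phi_N^{ww}(0)$ are equal, which proves iv).

Now assume that v) fails. Let $\Sigma=-\operatorname{bd}C$. Then $A(\Sigma)\cap Y=Y\setminus(-C)$ and $\operatorname{Inf}\Sigma=\Sigma$. The map $g(s)=s-\min\{t\mid s\le te\}\,e$ is Lipschitz and maps $Y$ onto $\Sigma$. Take $S=Y$ and
$$\varphi(s,x)=g(s)-M(x),\qquad\text{so that}\qquad\phi(x)=\Sigma-M(x).$$
We have $(0,1)\in\partial^w_M\phi(0,y)$ for every $y\in\Sigma$. Thus the problem is $M$-stable and $\phi^{ww}_M(0)=\Sigma$.

Suppose that (2.2) holds for $\phi$, $N$, $\bar x=0$ and some $\bar y\in Y$. Then
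$$\bar y+Ux+M(x)\le cN(x)\quad\text{for all }x.$$
We add these inequalities at $tx$ and $-tx$, divide by $2t$ and let $t\to\infty$. This gives $M\le cN$, a contradiction. So $\partial_N^w\phi(0,y)=\emptyset$ for all $y\in\Sigma$, and $\phi^{ww}_N(0)=\{-\infty\}$ by Lemma 4.1. Hence each of i)–iv) fails. $\square$

**Corollary 4.3.** *Two vectorial norms $M,N$ give the same weak biconjugate maps if and only if they give the same stable problems, and this happens if and only if $\Phi_M=\Phi_N$.*

**Example 4.4.** Let $X=\mathbb R^2$ and $C=\mathbb R^2_+$. The vectorial norms $N_t(x)=(|x_1|,|x_2-tx_1|)$, $t\in\mathbb R$, give a continuum of pairwise incomparable dualities. Indeed, for $t'\ne t$ we have $N_{t'}(1,t)\notin\Phi_{N_t}(1,t)$.

## 5 Normal Forms of Vectorial Norms

In this section, a vectorial norm is decomposed by means of its directional derivatives. As a consequence, its duality is described by at most $np$ operators of rank one.

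For a vectorial seminorm $N$ and $u\in X$, put
$$T_uN(x)=\lim_{t\to+\infty}\Big(\tfrac12\big[N(tu+x)+N(tu-x)\big]-tN(u)\Big).\tag{5.1}$$

**Lemma 5.1.** *The limit exists and defines a vectorial seminorm with $T_uN(u)=0$. Moreover, $N(x)-T_uN(x)\in\Phi_N(u)$ for all $x$. In particular, $T_uN\le N$.*

*Proof.* For $\lambda\in C^*$ and $h=\lambda N$, the scalar limit is $\frac12[h'(u;x)+h'(u;-x)]$. This is a seminorm in $x$ which vanishes at $u$. As $C^*$ spans $Y^*$, the first assertion follows. The triangle inequality gives
$$0\le N(x)+tN(u)-N(tu\pm x)\le2tN(u).$$
So the middle expression lies in the closed cone $\Phi_N(u)$. We average over the two signs and let $t\to\infty$. $\square$

For a nonzero vectorial seminorm $M$ we define
$$W_M=\bigcap_{u\notin\ker M}\operatorname{span}\Phi_M(u).$$
The inclusion–exclusion argument in the next proof resembles the Boolean sums of interpolation theory [6].

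**Lemma 5.2.** *Every vectorial seminorm $N$ is a finite sum of continuous, absolutely homogeneous maps $R:X\to Y$ with the following property. For each $R$ there is a nonzero vectorial seminorm $M\le N$ such that $R$ is constant on the cosets of $\ker M$ and takes its values in $W_M$.*

*Proof.* We use induction on the codimension of $\ker N$. For $N=0$ the sum is empty. Otherwise, choose $u_1,\dots,u_l\notin\ker N$ with $W_N=\bigcap_i\operatorname{span}\Phi_N(u_i)$.

By (5.1), $T_u$ acts linearly on the linear span of the vectorial seminorms. It also preserves the property of having values in a given subspace of $Y$. Put $R_0=N$ and $R_i=(I-T_{u_i})R_{i-1}$. Each $R_{i-1}$ is a signed sum of vectorial seminorms $N'\le N$. By Lemma 5.1, $R_i$ has its values in $\operatorname{span}\Phi_N(u_i)$, and so do $R_{i+1},\dots,R_l$. Hence $R_l$ has the required form, with $M=N$.

Expanding the product shows that $N-R_l$ is a signed sum of vectorial seminorms $N'\le N$, each vanishing at some $u_i$. Their kernels strictly contain $\ker N$, so the induction hypothesis applies to them. $\square$

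**Definition 5.3.** A pair $(a,w)\in X^*\times Y$ is *subordinate* to a vectorial seminorm $N$ if $a(x)w\in\operatorname{span}\Phi_N(x)$ for all $x$. For $x\in X$, let $\Psi_N(x)$ be the face generated by all $k\in C$ such that $(a,k)$ is subordinate to $N$ for some $a$ with $a(x)\ne0$.

For $k\in C$, subordination of $(a,k)$ means that $k\in\Phi_N(x)$ whenever $a(x)\neq0$. It then also holds for $(a,k')$ with $0\le k'\le k$. If $M\le N$, every pair subordinate to $M$ is subordinate to $N$.

Theorem 5.4 gives a normal form for an arbitrary ordering cone. Its vectors $w_j$ are not required to lie in $C$.

**Theorem 5.4.** *For every vectorial norm $N$ there are $m\le np$ pairs $(a_j,w_j)\in X^*\times Y$ and a constant $c\ge1$ such that*
$$c^{-1}\lambda N(x)\le\sum_{j=1}^m|a_j(x)|\,|\lambda(w_j)|\le c\,\lambda N(x)\quad\text{for all }x\in X,\ \lambda\in C^*.$$

*Proof.* Choose subordinate pairs $(a_j,w_j)$ whose operators $a_j\otimes w_j\in L(X,Y)$ form a maximal linearly independent family. Then $m\le np$. Denote the middle sum by $\sigma(x,\lambda)$.

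There is $t>0$ with $\pm a_j(u_i)w_j\le tN(u_i)$ for all $j$ and all test vectors $u_i$. So $\sigma(u_i,\lambda)\le mt\,\lambda N(u_i)$ for all $\lambda\in C^*$. Theorem 3.1 now gives the second inequality.

By maximality, for each subordinate pair $(a,w)$ the function $|a(x)\lambda(w)|$ is at most a constant multiple of $\sigma(x,\lambda)$. Let $R$ and $M$ be as in Lemma 5.2. Take a basis $(b_i)$ of the annihilator of $\ker M$ and a basis $(v_l)$ of $W_M$. All pairs $(b_i,v_l)$ are subordinate to $N$. By continuity and homogeneity of $R$ on $X/\ker M$, the function $|\lambda R(x)|$ is at most a constant multiple of $\sum_{i,l}|b_i(x)\lambda(v_l)|$. Summing over $R$ gives the first inequality. $\square$

Proposition 5.5 characterizes reducibility to $\ell_1$-type. Its condition is analogous to Raney's tightness of a Galois connection [10].

**Proposition 5.5.** *A vectorial norm $N$ is equivalent to one of $\ell_1$-type if and only if $N(x)\in\Psi_N(x)$ for all $x$. In that case at most $np$ terms are needed, and all $k_j$ may be taken extreme.*

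*Proof.* If $N$ is equivalent to $E=\sum_j|a_j|k_j$, then each $(a_j,k_j)$ is subordinate to $N$. So $E(x)$, and with it $N(x)$, lies in $\Psi_N(x)$.

Conversely, among the subordinate pairs with extreme second component, choose $(a_j,k_j)$ such that the operators $a_j\otimes k_j$ form a maximal linearly independent family. Put $E=\sum_j|a_j|k_j$, which has at most $np$ terms. Let $(a,k)$ be subordinate to $N$, with $k\in C$. Splitting $k$ into extreme vectors shows that $a\otimes k$ is a linear combination of the $a_j\otimes k_j$. Hence $a(x)k\in\operatorname{span}\Phi_E(x)$ for all $x$. It follows that
$$\Psi_N(x)\subset\Phi_E(x)\subset\Phi_N(x).$$
The hypothesis gives $\Phi_E=\Phi_N$. So $E$ is a vectorial norm, and it is equivalent to $N$ by Corollary 3.2. $\square$

By Theorem 4.2, the vectorial norm $\|x\|e$ gives the strongest duality. Proposition 5.6 concerns the opposite end.

**Proposition 5.6.** *For every vectorial norm $N$ there are a basis $a_1,\dots,a_n$ of $X^*$ and extreme vectors $k_1,\dots,k_n$ with $\sum_j|a_j|k_j\preceq N$. Consequently, a problem is stable for all vectorial norms if and only if it is stable for all those of this form.*

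*Proof.* We show that $N(x)\neq0$ implies $\Psi_N(x)\neq\{0\}$ for every vectorial seminorm $N$, by induction on the codimension of $\ker N$. If $T_uN(x)\ne0$ for some $u\notin\ker N$, we apply the induction hypothesis to $T_uN$. Otherwise, Lemma 5.1 gives $N(x)\in\Phi_N(u)$ for all $u\notin\ker N$. Then $(a,N(x))$ is subordinate to $N$ for every $a$ vanishing on $\ker N$, and we may take $a(x)\ne0$.

So, for a vectorial norm, the functionals occurring in subordinate pairs $(a,k)$ with $k$ extreme span $X^*$. We choose a basis among them and apply Corollary 3.2 and Theorem 4.2. $\square$

## 6 Dual Problems of $\ell_1$-Type

In this section, we give conditions under which every vectorial norm is equivalent to one of $\ell_1$-type, and then an example where this fails. We begin by reducing a possible counterexample.

**Lemma 6.1.** *Suppose that some $C$-valued vectorial norm is not equivalent to one of $\ell_1$-type. Then there are a $C$-valued vectorial norm $N$ on some finite dimensional space, a point $x_0\neq0$ and a vector*
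$$w\in W_N\setminus\operatorname{span}\Psi_N(x_0).$$
*Moreover, $C\cap W_N\subset\Psi_N(x_0)$.*

*Proof.* Let $N_0$ be the given norm. By Proposition 5.5, $N_0(x)\notin\operatorname{span}\Psi_{N_0}(x)$ for some $x$. Hence one of the terms $R$ in Lemma 5.2 satisfies $w:=R(x)\notin\operatorname{span}\Psi_{N_0}(x)$. For the associated $M$ we have $x\notin\ker M$. Let $N$ be the vectorial norm induced by $M$ on $X/\ker M$, and let $x_0$ be the class of $x$. Then $w\in W_N$ and $\Psi_N(x_0)\subset\Psi_{N_0}(x)$. Finally, if $k\in C\cap W_N$, then $(a,k)$ is subordinate to $N$ for every $a$. $\square$

**Theorem 6.2.** *Suppose that all faces $G,H$ of $C$ satisfy*
$$\operatorname{span}G\cap\operatorname{span}H=\operatorname{span}(G\cap H).\tag{6.1}$$
*Then every vectorial norm $X\to C$ is equivalent to one of $\ell_1$-type. This applies to orthants, Lorentz cones, cones of real or Hermitian positive semidefinite matrices, and their finite products.*

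*Proof.* Otherwise, take $N,x_0,w$ from Lemma 6.1. The space $W_N$ is an intersection of finitely many spans of faces. By (6.1) it is the span of a face, so it is spanned by $C\cap W_N\subset\Psi_N(x_0)$. This contradicts the choice of $w$.

Condition (6.1) is clear for orthants. It is also clear for Lorentz cones, whose nonzero proper faces are rays. A face of a positive semidefinite cone consists of its matrices with range in a given subspace $L$. The span of this face consists of all self-adjoint matrices with range in $L$, which gives (6.1). Finally, faces of a product are products of faces. $\square$

Theorem 6.3 shows that no such condition is needed in low dimensions.

**Theorem 6.3.** *If $n\le2$ or $p\le4$, then every vectorial norm $X\to C$ is equivalent to one of $\ell_1$-type.*

*Proof.* **The case $n\le2$.** For $n=1$ there is nothing to prove. Let $X=\mathbb R^2$ and $a_\theta(x)=x_1\cos\theta+x_2\sin\theta$. Every seminorm on the plane has the form $\int_{[0,\pi)}|a_\theta(x)|\,d\mu(\theta)$ for a unique finite nonnegative measure $\mu$ [12, Section 3.5]. By uniqueness, the measure of $\lambda N$ is additive and positively homogeneous in $\lambda\in C^*$. Hence $N(x)=\int|a_\theta(x)|\,d\mu(\theta)$ for a $C$-valued measure $\mu$.

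Let $\mu'$ be the atomless part of $\mu$, and let $k$ be its total mass. For $x\ne0$ and $\varepsilon>0$ we have $\mu'\{\theta\mid|a_\theta(x)|\ge\varepsilon\}\in\Phi_N(x)$. Letting $\varepsilon\downarrow0$ gives $k\in\Phi_N(x)$. So all pairs $(a,k)$ are subordinate to $N$, and so are the pairs $(a_\theta,\mu\{\theta\})$. Since faces are closed,
$$N(x)\le\|x\|k+\sum_\theta|a_\theta(x)|\,\mu\{\theta\}\in\Psi_N(x).$$
Proposition 5.5 applies.

**The case $p\le4$.** We use induction on $p$, for all $n$ at once. Suppose that the assertion fails, take $N:X\to C$, $x_0$ and $w$ from Lemma 6.1, and put $G=\Psi_N(x_0)$. The choice of $w$ gives
$$\Phi_N(u)\not\subset G\quad\text{for all }u\neq0.\tag{6.2}$$
It also gives $C\cap\mathbb Rw=\{0\}$, which is already impossible for $p=1$.

Let $\pi:Y\to Y/\mathbb Rw$ be the quotient map. As $C\cap\ker\pi=\{0\}$, the cone $\bar C=\pi(C)$ is closed and pointed. It has nonempty interior and dimension at most $3$, and $\bar N=\pi\circ N$ is a vectorial norm. We claim that
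$$\Phi_N(u)=C\cap\pi^{-1}(\Phi_{\bar N}(u))\quad\text{for }u\ne0.\tag{6.3}$$
The inclusion $\subset$ is clear. If $k\in C$ and $\pi k\le t\bar N(u)$, then $k+k'\in tN(u)+\mathbb Rw\subset\operatorname{span}\Phi_N(u)$ for some $k'\in C$. So $k+k'$, and hence $k$, lies in $\Phi_N(u)$.

By the induction hypothesis and Proposition 5.5, $\bar N$ is equivalent to $\sum_{v\in V}\|x_v\|_1\bar k_v$. Here $V$ is finite, the $\bar k_v$ generate distinct extreme rays of $\bar C$, and $x\mapsto x_v$ is a linear map into a coordinate space $X_v$. We regard $X$ as a subspace of $\bigoplus_vX_v$ and write $\operatorname{supp}x=\{v\mid x_v\neq0\}$. Then $\Phi_{\bar N}(x)$ is the face generated by the $\bar k_v$ with $v\in\operatorname{supp}x$.

*Step 1. If $v\in\operatorname{supp}x_0$, $k\in C$ and $\pi k\in\mathbb R\bar k_v$, then $k\in G$.* Choose a functional $a$ depending only on $x_v$, with $a(x_0)\ne0$. By (6.3), $(a,k)$ is subordinate to $N$, which proves the claim.

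By (6.2) and (6.3), it follows that $X\cap X_v=\{0\}$ for $v\in\operatorname{supp}x_0$. So $\operatorname{supp}x_0$ has at least two elements, and
$$x_0\notin X_0:=\bigoplus_v(X\cap X_v).$$

*Step 2. If $H$ is a face of $\bar C$ with $C\cap\pi^{-1}(H)\not\subset G$, then $x_0\in\operatorname{span}\{u\mid H\not\subset\Phi_{\bar N}(u)\}$.* Otherwise, some $a$ vanishes on this span while $a(x_0)\ne0$. By (6.3), $(a,k)$ is then subordinate to $N$ for every $k\in C\cap\pi^{-1}(H)$. So all these $k$ lie in $G$, a contradiction.

*Step 3. Construction of a polygon.* Call a two-element set $\eta\subset V$ an *edge* if its vectors $\bar k_v$ generate a proper face of $\bar C$. Since $\dim\bar C\le3$, each $v$ belongs to at most two edges. Moreover, if $\Phi_{\bar N}(u)\ne\bar C$, then $u\in X_0$ or $\operatorname{supp}u$ is an edge. Put $Z_\eta=\{u\in X\mid\operatorname{supp}u\subset\eta\}$.

Step 2 with $H=\bar C$ gives $x_0\in X_0+\sum_\eta Z_\eta$. As $x_0\notin X_0$, such a representation has a term $z\in Z_{\eta^*}\setminus X_0$, and $\operatorname{supp}z=\eta^*$. By (6.2) and (6.3), Step 2 also applies to $H=\Phi_{\bar N}(z)$. It gives $x_0\in X_0+\sum_{\eta\neq\eta^*}Z_\eta$. Subtracting the two representations, we obtain $y_\eta\in Z_\eta$ with
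$$\sum_\eta y_\eta\in X_0,\qquad y_{\eta^*}\notin X_0.$$

Call $\eta$ *active* if $y_\eta\notin X_0$. If $\eta$ is active, neither of the two components of $y_\eta$ lies in $X$. If it is not, both do. All components of $\sum_\eta y_\eta$ lie in $X$. Hence each endpoint of an active edge belongs to a second active edge. So there is a cycle of active edges $\eta_i=\{v_i,v_{i+1}\}$, with indices modulo some $\ell\ge3$.

Let $\xi_i\neq0$ be the $v_i$-component of $y_{\eta_i}$. The $v_{i+1}$-component of $y_{\eta_i}$ equals $-\xi_{i+1}$ modulo $X$. Therefore
$$z_i:=\xi_i-\xi_{i+1}\in X.$$
The two dimensional faces $H_i=\Phi_{\bar N}(z_i)$ trace a closed polygon in the boundary of a planar base of $\bar C$. Hence they make up the whole boundary, and $V=\{v_1,\dots,v_\ell\}$.

*Step 4. On the space $X'=\{\sum_it_i\xi_i\mid\sum_it_i=0\}\subset X$ we have $\bar N=\sum_ic_i|t_i|\bar k_{v_i}$ for some constants $c_i$.* Apply Lemma 5.2 to $\bar N|_{X'}$, and consider one term $R$ with its seminorm $M$. Put $I=\{i\mid z_i\notin\ker M\}$. The $z_i$ span $X'$ and have sum zero, so $|I|\ge2$. Also, $W_M\subset\operatorname{span}H_i$ for $i\in I$.

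The normals of three distinct faces $H_i$ generate distinct extreme rays of $\bar C^*$, so they are linearly independent. Thus $R=0$ if $|I|\ge3$.

If $|I|=2$, then $\ker M$ is a hyperplane of $X'$. So $M=|a|\bar k$, where $\bar k\neq0$ lies in both faces $H_i$, $i\in I$. These faces are therefore adjacent, say $I=\{i-1,i\}$. Then $\ker M=\{t_i=0\}$ and $W_M=\mathbb R\bar k_{v_i}$. Hence $R$ is a multiple of $|t_i|\bar k_{v_i}$, which proves the claim.

*Step 5. The contradiction.* Choose distinct $i,j,l$ with $v_i,v_j\in\operatorname{supp}x_0$. Consider the $C$-convex map
$$g(\tau)=N\big(\tau\xi_i+(1-\tau)\xi_j-\xi_l\big),\qquad\tau\in\mathbb R.$$
By Step 4, $\pi\circ g$ is affine on each of $(-\infty,0]$, $[0,1]$ and $[1,\infty)$. On each of these intervals, the difference of the two sides of the convexity inequality for $g$ lies in $C\cap\ker\pi=\{0\}$. So $g$ is affine there too.

Let $k,k'\in C$ be the jumps of the slope of $g$ at $0$ and at $1$. Then $\pi k\in\mathbb R\bar k_{v_i}$ and $\pi k'\in\mathbb R\bar k_{v_j}$, so $k,k'\in G$ by Step 1. The slopes of $g$ at $\pm\infty$ are $\pm N(\xi_i-\xi_j)$. Hence $2N(\xi_i-\xi_j)=k+k'\in G$, contrary to (6.2). $\square$

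Together with Proposition 5.5 and Theorem 4.2, these theorems give the form of the dual problems.

**Corollary 6.4.** *Assume that $n\le2$, or $p\le4$, or (6.1) holds. For every vectorial norm $N$ there are $m\le np$ functionals $a_j$ and extreme vectors $k_j$ such that, for every problem,*
$$\operatorname{Sup}(D^w_N)=\operatorname{Sup}\bigcup_{(U,c)}\operatorname{Inf}\Big\{\varphi(s,x)-Ux+c\sum_{j=1}^m|a_j(x)|k_j\ \Big|\ s\in S,\ x\in X\Big\}.$$

In particular, this covers the weak Fenchel dual problem of [8]. Example 6.5 shows that both dimension bounds in Theorem 6.3 are sharp.

**Example 6.5.** Let $X=\mathbb R^3$ and
$$C=\big\{(y_0,\dots,y_4)\in\mathbb R^5_+\ \big|\ y_0\le y_i+y_j\text{ for all }i\in\{1,3\},\ j\in\{2,4\}\big\}.$$
This polyhedral cone is pointed and has $(1,\dots,1)$ in its interior. Write $x=(x',x_3)$ with $x'=(x_1,x_2)$. Let $b_1=-b_3=(1,0)$ and $b_2=-b_4=(0,1)$, and put
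$$d_i(x)=\|x'-x_3b_i\|,\qquad\beta(x)=\frac{\big(\tfrac12|x_3|-|x_1|-|x_2|\big)_+^2}{|x_3|},$$
with $\beta(x)=0$ when $x_3=0$. For $L>0$ define $N=(h_0,\dots,h_4)$ by
$$h_0=|x_1|+|x_2|+\beta,\qquad h_i=|x_2|+Ld_i\ \ (i=1,3),\qquad h_j=|x_1|+Ld_j\ \ (j=2,4).$$

First, we show that $N$ is a vectorial norm for large $L$. The functions $h_1,\dots,h_4$ are seminorms, and $h_0$ vanishes only at $0$. So it suffices to prove the convexity of $h_0$ and of
$$h_i+h_j-h_0=L(d_i+d_j)-\beta,\qquad i\in\{1,3\},\ j\in\{2,4\}.$$
These functions are continuous and absolutely homogeneous, and $\beta$ vanishes near each nonzero point with $x_3=0$. If they are convex on the plane $x_3=1$, then they are locally convex on $\mathbb R^3\setminus\{0\}$, and hence convex by continuity. So let $x_3=1$.

There $h_0=t+(\frac12-t)_+^2$ with $t=|x_1|+|x_2|$. This is a convex nondecreasing function of $t\ge0$, so $h_0$ is convex.

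Next, the function $\psi(t)=-(\frac12-t)_+^2$ is nondecreasing, and $\psi(t)+t^2$ is convex. Therefore
$$2\|x'\|^2-\beta=\max_{\pm,\pm}\big[2\|x'\|^2+\psi(\pm x_1\pm x_2)\big]$$
is convex. Away from $b_i$, the Hessian of $\|x'-b_i\|$ is positive semidefinite with kernel $\mathbb R(x'-b_i)$. The square $D=\{|x_1|+|x_2|\le\frac34\}$ does not meet the line through $b_i$ and $b_j$. So, for large $L$, the Hessian of $L(d_i+d_j)$ is at least $4I$ on $D$. Then $L(d_i+d_j)-\beta$ is convex on $D$. Outside the smaller square $|x_1|+|x_2|\le\frac12$ it equals $L(d_i+d_j)$. Hence it is locally convex on the plane, and therefore convex.

Now we show that $N$ is not equivalent to any finite sum $E=\sum_lq_l(\cdot)k_l$ with scalar seminorms $q_l$ and $k_l\in C$. Put $z_i=(b_i,1)$ and $x_0=(0,0,1)$. Then
$$h_i(z_i)=0\quad(i=1,\dots,4),\qquad z_1+z_3=z_2+z_4=2x_0.$$
Assume that $E\preceq N$, and let $q_l(x_0)\ne0$. Then $q_l(z_i)\ne0$ for some $i\in\{1,3\}$, and $q_l(z_j)\ne0$ for some $j\in\{2,4\}$. So the coordinates $i$ and $j$ of $k_l$ vanish. By the definition of $C$, its coordinate $0$ vanishes too. Hence the coordinate $0$ of $E(x_0)$ is zero, whereas $h_0(x_0)=\frac14$. Thus $N\not\preceq E$.

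By Theorem 4.2, for every vectorial norm $E$ of $\ell_1$-type there is a Lipschitz problem for which one of $(D^w_N)$ and $(D^w_E)$ satisfies strong duality with value $-\operatorname{bd}C$, while the other has the value $\{-\infty\}$.

For arbitrary $n\ge3$ and $p\ge5$, take the cone $C\times\mathbb R_+^{p-5}$, an interior point $e$ of it, and the vectorial norm $(x,x'')\mapsto(N(x),0)+\|x''\|e$ on $\mathbb R^3\times\mathbb R^{n-3}$. An equivalent norm of $\ell_1$-type would yield one for $N$ by restriction and projection.

## 7 Concluding Remarks

In this study, the weak conjugate dualities with finite dimensional perturbation and objective spaces were classified by the faces that the vectorial norm generates. Each duality involves finitely many faces, and two dualities can be compared on finitely many vectors. Furthermore, the reduction to $\ell_1$-type was proved for cones satisfying (6.1), and it was shown to hold for all ordering cones exactly when $n\le2$ or $p\le4$.

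Two questions remain open here. For $p\ge5$ we have not characterized the individual cones that admit the reduction. Also, the constant in Theorem 3.1 is independent of the norm and the cone, but we have not proved such a bound for the constants in Sections 5 and 6.

## References

[1] A.Y. Azimov and R.N. Gasimov, On weak conjugacy, weak subdifferentials and duality with zero gap in nonconvex optimization, *Int. J. Appl. Math.* 1 (1999) 171–192.

[2] A.Y. Azimov and R.N. Gasimov, Stability and duality of nonconvex problems via augmented Lagrangian, *Cybernet. Systems Anal.* 38 (2002) 412–421.

[3] A. Barvinok, Thrifty approximations of convex bodies by polytopes, *Int. Math. Res. Not.* (2014) 4341–4356.

[4] E. Deutsch, On vectorial norms and pseudonorms, *Proc. Amer. Math. Soc.* 28 (1971) 18–24.

[5] F. García-Castaño and M.Á. Melguizo-Padial, Norm-cone conjugation for nonconvex optimization: scalar duality and exact distance penalization, arXiv:2607.13495 (2026).

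[6] W.J. Gordon, Blending-function methods of bivariate and multivariate interpolation and approximation, *SIAM J. Numer. Anal.* 8 (1971) 158–177.

[7] J. Jahn, *Vector Optimization*, Springer, Heidelberg, 2004.

[8] Y. Küçük, İ. Atasever Güvenç and M. Küçük, Weak conjugate duality for nonconvex vector optimization, *Pac. J. Optim.* 13 (2017).

[9] J.-W. Peng, R. Kasimbeyli, F. Flores-Bazán and J.-C. Yao, Strong duality in nonconvex constrained programming via image space analysis and nonlinear cone separation, arXiv:2612.34844 (2026).

[10] G.N. Raney, Tight Galois connections and complete distributivity, *Trans. Amer. Math. Soc.* 97 (1960) 418–426.

[11] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[12] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, Cambridge, 2014.

[13] T. Tanino, Conjugate duality in vector optimization, *J. Math. Anal. Appl.* 167 (1992) 84–97.

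[14] V. Tchakaloff, Formules de cubatures mécaniques à coefficients non négatifs, *Bull. Sci. Math.* 81 (1957) 123–134.
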